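# Compositional Symbolic Execution for Incorrectness Reasoning without Strictly Exact Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic execution engines built on consume and produce operations support both over-approximate (OX) verification and under-approximate (UX) bug-finding. Predicate folding is an exception. Lööw et al. (ECOOP 2024) allow UX folding only for strictly exact predicates, and the latest mechanised theory proves folding sound only in OX mode. We show that strict exactness is neither sufficient nor necessary for their UX fold rule, and we characterise the predicates over linear memory for which the rule is sound.

We then give an engine in which folding any implication-free inductive predicate is both OX and UX sound. The result holds for every memory model satisfying the frame properties and an axiomatic interface. Preconditions may contain existentials and disjunctions. UX soundness is subject to one logged constraint per function call, and when primitive resources are exact, a first-order guard can soundly replace the log. For linear memory, with folds and unfolds inserted freely, the UX engine is also complete: it certifies exactly the states reachable under every local action satisfying the given incorrectness specifications. Whether an error is reachable under all such actions is $\Pi^1_1$-hard, so effectively generated arithmetical guards cannot achieve this completeness.

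## 1 Introduction

Compositional symbolic execution (CSE) analyses a function using the specifications of its callees. At a call, it *consumes* the precondition from the symbolic state and *produces* the postcondition. The same two operations fold and unfold the inductive predicates that describe data structures. Specifications from separation logic (SL) [1] give OX verification, and specifications from incorrectness separation logic (ISL) [2] give UX bug-finding.

Lööw et al. [3] treat both modes in one engine. Their main theorem [3, §5.3] derives OX and UX soundness from an axiomatic interface for consume and produce. It assumes that each predicate folded in UX mode is *strictly exact*, meaning that it holds of at most one heap for given arguments. This excludes, for example, a list described only by its length or contents.

The theory has since been mechanised and made parametric on the memory model [4], connected to SMT solvers [5], and decomposed into combinators [6]. In the last of these, unfolding is sound in both modes but folding is only OX sound [6, §2.3]. This limits bug-finding: a client that builds a data structure must fold it before using a specification stated with a predicate.

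In this paper, we remove the restriction and determine how much a UX engine can conclude from specifications. Our contributions are:

1. *a soundness theorem with no exactness hypothesis* (Thm. 2), for all implication-free inductive predicates and all memory models satisfying the frame properties and our interface. Folds are unconditionally sound, and each UX call logs one constraint;
2. *the exact soundness condition for the existing fold rule* over linear memory (Thm. 4), with a counterexample to the UX theorem of [3] that uses that paper's own list predicate;
3. *modular completeness* (Thm. 5): for linear memory, with folds and unfolds inserted freely, the engine captures exactly the reachability facts common to all local actions satisfying the ISL specifications;
4. *elimination of the log* by a sound first-order guard when primitive resources are exact (Thm. 6), and a hardness result limiting such elimination (Thm. 7).

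Our soundness and completeness results concern successful executions and language errors. As in [6], the engine aborts in OX mode when it cannot rule out a missing-resource error.

## 2 Overview: Folding and Calling in UX Mode

UX soundness in [3] is the following property. Suppose that the engine takes $\hat\sigma$ to $\hat\sigma'$, and that $\sigma'$ is a model of $\hat\sigma'$ under an interpretation $\varepsilon$ of the symbolic variables. Then the program reaches $\sigma'$ from some model of $\hat\sigma$ under $\varepsilon$.

### 2.1 Folding

**Example: A False Bug.** The list predicate of [3, §2.3] exposes all node addresses and values:

$$
\begin{aligned}
\mathsf{list}(x,xs,vs)\triangleq{}&(x=\mathsf{null} * xs=[\,] * vs=[\,])\ \lor\\
&\exists v,x',xs',vs'.\ x\mapsto v * x{+}1\mapsto x' * \mathsf{list}(x',xs',vs') * xs=x{:}xs' * vs=v{:}vs'.
\end{aligned}
$$

It is strictly exact, by induction on $xs$: the pointer $x'$ must be the head of $xs'$, or $\mathsf{null}$ if $xs'$ is empty.

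Take the state with store $\{\mathtt x\mapsto 0,\mathtt y\mapsto\hat y\}$, path condition $\hat y\in\mathit{Val}$, and resource

$$0\mapsto 7 * 1\mapsto\hat y * \mathsf{list}(\hat y,[\,],[\,]).$$

All its models have $\mathtt y=\mathsf{null}$. The rule of [3] for `fold list(x)` consumes the second disjunct and leaves $\mathsf{list}(0,[0],[7])$, adding only tautologies to the path condition. The result has a model with $\mathtt y=5$ and heap $\{0\mapsto7,1\mapsto\mathsf{null}\}$. Since folding is a concrete no-op, this model is unreachable.

Continuing with `if (y = null) skip else error(0)` therefore yields a satisfiable error state for a program that cannot fail. So the UX theorem of [3] is false as stated. The fold case of its proof infers that the initial state has a model from the truth of its path condition, which fails when the state contains predicates.

**Witnesses.** We give each predicate instance an extra argument, its *witness*. This records the disjunct used, the values of its existentials, and the witnesses of the nested instances. If the inner list has witness $\hat w$, the fold above yields

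$$\mathsf{list}^\sharp(0,[0],[7],\,[2,7,\hat y,[\,],[\,],\hat w]),$$

which has exactly the models of the consumed resource. The device adapts the snapshots of OX verifiers [7, 8].

### 2.2 Function Calls

Witnesses expose a second difficulty. An ISL specification says that each final state is reached from *some* state of the precondition, and that state need not be the caller's.

**Example: A Non-exact Precondition.** Consider the specification and client

$$[\exists v.\ v\in\{0,1\} * 0\mapsto v]\ \ \mathtt f()\ \ [\mathit{ok}: 0\mapsto2 * \mathit{ret}=\mathsf{null}]$$

```
b := nondet(); [0] := b; y := f(); b := 0; error(0)
```

started with cell 0 allocated. One valid implementation terminates only when the cell holds 0, and another only when it holds 1. Immediately after the call, `b` is 0 under the first and 1 under the second. No state at that point is reachable under both. An analysis that passes only through states reachable under every implementation must therefore stop there. Yet the final error state is reachable under every implementation.

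**Oracles and Logs.** We represent the callee's unknown choice by an *oracle* $\kappa$, which maps final memories to initial ones. The call logs the constraint that the consumed memory is the one chosen by $\kappa$. We quantify over oracles only at the end of execution. In the example, the remaining obligation is $\forall v\in\{0,1\}.\ \exists\hat b.\ \hat b=v$, which holds.

## 3 Programming Language

**Values and Terms.** The set $\mathit{Val}$ contains the natural numbers, Booleans, strings, $\mathsf{null}$, and finite lists of values. Terms are built from variables, values, and total operations, including list formation, addition and multiplication. Pure formulas are first-order formulas over terms. Expressions that can fault are modelled as actions.

**Memory Models.** Following [4], a memory model comprises a partial commutative monoid $(M,\cdot,e)$, resource assertions $\rho(\vec v)$ denoting subsets of $M$, and primitive actions. Resources are *exact* if each $\rho(\vec v)$ denotes at most one memory. We lift composition to sets as $*$. We write $\mu\preceq\mu'$ if $\mu\cdot\mu_f$ is defined whenever $\mu'\cdot\mu_f$ is. A pure formula denotes $\{e\}$ if true and $\emptyset$ otherwise, and $\mathsf{emp}$ denotes $\{e\}$.

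**Actions.** An action is a set of transitions $(\vec v,\mu)\to o:(r,\mu')$, with arguments $\vec v$, result $r$, and outcome $o\in\{\mathit{ok},\mathit{err},\mathit{miss}\}$. It is *local* if it has both frame properties:

- **(OX frame)** If $(\vec v,\mu\cdot\mu_f)\to o:(r,\mu')$, then either $(\vec v,\mu)$ has a *miss* transition, or $\mu'=\mu''\cdot\mu_f$ for some $\mu''$ with $(\vec v,\mu)\to o:(r,\mu'')$.
- **(UX frame)** If $(\vec v,\mu)\to o:(r,\mu')$, $o\ne\mathit{miss}$, and $\mu'\cdot\mu_f$ is defined, then $\mu\cdot\mu_f$ is defined and $(\vec v,\mu\cdot\mu_f)\to o:(r,\mu'\cdot\mu_f)$.

An *implementation* $\gamma$ maps function identifiers to local actions. Function bodies in the language of [3], recursive or not, define such actions [3, App. A].

**Commands.** With $\alpha$ ranging over primitive actions and function identifiers,

$$C::=\mathtt{skip}\mid \mathtt y:=\alpha(\vec E)\mid\mathtt{if}\,(E)\,C\,\mathtt{else}\,C\mid C;C\mid\mathtt{fold}\ p(\vec E)\mid\mathtt{unfold}\ p(\vec E).$$

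The last two are *ghost commands*. Their arguments give a possibly empty initial segment of the parameters of $p$.

A state $\sigma=(s,\mu)$ pairs a store with a memory. Stores are defined on a fixed finite set of program variables that includes $\mathtt{err}$. The judgement $\sigma,C\Downarrow_\gamma o:\sigma'$ is the usual big-step one. A conditional tests whether $s(E)=\mathsf{true}$, a sequence stops at an outcome other than *ok*, and ghost commands act as `skip`. The command $\mathtt y:=\alpha(\vec E)$ takes a transition $(s(\vec E),\mu)\to o:(r,\mu')$ and ends in $(s[\mathtt y_o\mapsto r],\mu')$. Here $\mathtt y_o$ is $\mathtt y$ if $o=\mathit{ok}$, and $\mathtt{err}$ otherwise.

**The Linear Model.** As in [3], memories are finite partial maps from $\mathbb N$ to $\mathit{Val}\uplus\{\mathsf{freed}\}$, composed by disjoint union. The resources are the cells $x\mapsto v$ and $x\mapsto\mathsf{freed}$, which are exact. Primitive actions are given by small axioms $(A,o,R,A')$:

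| Action | $A$ | $o$ | $R$ | $A'$ |
|---|---|---|---|---|
| lookup$(x)$ | $x\mapsto v$ | ok | $v$ | $x\mapsto v$ |
| mutate$(x,x')$ | $x\mapsto v$ | ok | null | $x\mapsto x'$ |
| free$(x)$ | $x\mapsto v$ | ok | null | $x\mapsto\mathsf{freed}$ |
| each of these three | $x\mapsto\mathsf{freed}$ | err | "UseAfterFree" | $x\mapsto\mathsf{freed}$ |
| each of these three | $x\notin\mathbb N$ | err | "Type" | emp |
| new() | emp | ok | $l$ | $l\mapsto\mathsf{null}$ |
| nondet() | $n\in\mathbb N$ | ok | $n$ | emp |
| id$(x)$ | emp | ok | $x$ | emp |
| error$(x)$ | emp | err | $x$ | emp |

Further actions with pure $A$ and $A'=\mathsf{emp}$ may be added. For a valuation $\theta$ and heaps $h\in[\![A]\!]_\theta$ and $h'\in[\![A']\!]_\theta$, an axiom with parameters $\vec x$ gives the transitions

$$(\theta\vec x,h\uplus h_f)\to o:(\theta R,h'\uplus h_f)$$

whenever both unions are defined. In addition, lookup, mutate and free have a *miss* transition when their first argument is a natural number outside the domain of the heap.

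## 4 Compositional Symbolic Execution: Core Engine

**Symbolic States.** An interpretation $\varepsilon$ is a total map from symbolic variables to values. A symbolic state $\hat\sigma=(\hat s,\hat H,\pi)$ comprises a store of terms, a symbolic resource, and a pure path condition. We leave $\hat H$ abstract. It denotes a set $[\![\hat H]\!]_\varepsilon\subseteq M$ that depends only on the values of the variables occurring in it.

Let $[\![\hat\sigma]\!]_\varepsilon$ be $[\![\hat H]\!]_\varepsilon$ if $\varepsilon\models\pi$, and $\emptyset$ otherwise. Then

$$\varepsilon,(s,\mu)\models\hat\sigma\iff s=\varepsilon(\hat s)\text{ and }\mu\in[\![\hat\sigma]\!]_\varepsilon .$$

Each state carries a finite *scope* $\mathrm{sv}(\hat\sigma)$ containing its variables. Fresh variables are taken from outside the scope and added to it. We write $\varepsilon'=_X\varepsilon$ for agreement on $X$, and $\varepsilon'=_{\hat\sigma}\varepsilon$ for agreement on $\mathrm{sv}(\hat\sigma)$. The symbols $\hat v$ and $\hat a$ denote tuples of terms.

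The engine is parametric on three operations: act, consume and produce. We require that they preserve the store, never shrink the scope, and return terms over the resulting scope. The first has the form $\mathsf{act}(m,\alpha,\hat v,\hat\sigma)\leadsto o:(\hat r,\hat\sigma')\mid\mathit{abort}$, where $m\in\{\mathrm{OX},\mathrm{UX}\}$, $\alpha$ is primitive, and $o\ne\mathit{miss}$.

**Property 1 (Primitive actions).**

- **(UX)** For every UX outcome and every $\mu'\in[\![\hat\sigma']\!]_\varepsilon$, some $\mu\in[\![\hat\sigma]\!]_\varepsilon$ has $(\varepsilon\hat v,\mu)\to o:(\varepsilon\hat r,\mu')$.
- **(OX)** Suppose that the OX operation cannot abort, $\mu\in[\![\hat\sigma]\!]_\varepsilon$, and $(\varepsilon\hat v,\mu)\to o:(r,\mu')$. Then some outcome $o:(\hat r,\hat\sigma')$ and some $\varepsilon'=_{\hat\sigma}\varepsilon$ have $\varepsilon'\hat r=r$ and $\mu'\in[\![\hat\sigma']\!]_{\varepsilon'}$.

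**Core Rules.** Under a set $\Gamma$ of specifications, an execution either aborts or derives $\hat\sigma,C\Downarrow^m_\Gamma o:\hat\sigma',L$. Here $o\in\{\mathit{ok},\mathit{err}\}$, and the *log* $L$ is a list to which only function calls contribute.

- `skip` returns $\hat\sigma$ with outcome *ok*.
- A conditional runs either branch, after conjoining $\hat s(E)=\mathsf{true}$ or its negation, respectively, to $\pi$.
- $C_1;C_2$ returns the *err* results of $C_1$. It also runs $C_2$ from each *ok* result of $C_1$, concatenating the logs.
- For primitive $\alpha$, the command $\mathtt y:=\alpha(\vec E)$ runs $\mathsf{act}(m,\alpha,\hat s(\vec E),\hat\sigma)$ and assigns $\hat r$ to $\mathtt y_o$.

An abort in any step aborts the execution. The rules make no satisfiability checks, although states without models may be discarded.

## 5 Compositional Symbolic Execution: Full Engine

### 5.1 Predicates, Witnesses and Specifications

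**Predicates.** Fix finitely many mutually recursive definitions

$$p(\vec x)\triangleq\bigvee_{i=1}^n\exists\vec y_i.\,A_i,\qquad A_i=\varphi_i*R_i*p_{i1}(\vec t_{i1})*\dots*p_{ik_i}(\vec t_{ik_i}),$$

where $\varphi_i$ is pure and $R_i$ is a separating conjunction of resource assertions. We call $A_i$ a *clause*. Its variables are $\vec x,\vec y_i$, whether or not they all occur in it. The sets $[\![p(\vec a)]\!]$ are the least solution of the definitions. Every assertion of [3] without assertion-level implication can be put in this form.

**Witnesses.** Let $A_i^\sharp$ be $A_i$ with each $p_{ij}(\vec t_{ij})$ replaced by $p_{ij}^\sharp(\vec t_{ij},w_j)$, for new variables $w_j$. Let $W_i$ be the list term $[i,\vec y_i,w_1,\dots,w_{k_i}]$.

The size of a list is one plus the sum of the sizes of its elements, and other values have size one. By recursion on the size of $w$, define

$$[\![p^\sharp(\vec a,w)]\!]=\begin{cases}[\![A_i^\sharp]\!]_\theta&\text{if }\theta\vec x=\vec a\text{ and }\theta W_i=w,\\ \emptyset&\text{if there are no such }i,\theta.\end{cases}$$

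Here $\theta$ is a valuation of the variables of $A_i^\sharp$, so $\vec a$ and $w$ determine both $i$ and $\theta$.

**Lemma 1 (Witnesses).**

(a) $[\![A_i^\sharp]\!]_\theta=[\![p^\sharp(\theta\vec x,\theta W_i)]\!]$ for every $\theta$.

(b) $[\![p(\vec a)]\!]=\bigcup_w[\![p^\sharp(\vec a,w)]\!]$.

(c) If resources are exact, then $[\![p^\sharp(\vec a,w)]\!]$ has at most one element.

*Proof.* Part (a) is the definition. Since $*$ distributes over unions, (a) shows that the unions in (b) are closed under the clauses. They therefore contain the least solution. The converse inclusion and (c) follow by induction on the size of $w$. ∎

**Function Specifications.** A specification is a tuple $t=(f,P,Q_{ok},Q_{err})$, marked SL or ISL, whose last three components are predicates. The parameters of $P$ are the arguments of $f$ followed by any logical variables. Each $Q_o$ has one further parameter for the result. Below, $\vec v$ is the initial segment of $\vec a$ holding the arguments. The specification is *valid* for $\gamma$ under the following condition.

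- **(SL)** If $\mu\in[\![P(\vec a)]\!]$ and $(\vec v,\mu)\to o:(r,\mu')$ in $\gamma(f)$, then $o\ne\mathit{miss}$ and $\mu'\in[\![Q_o(\vec a,r)]\!]$.
- **(ISL)** If $\mu'\in[\![Q_o(\vec a,r)]\!]$, then $(\vec v,\mu)\to o:(r,\mu')$ in $\gamma(f)$ for some $\mu\in[\![P(\vec a)]\!]$.

**Oracles.** A *goal* is a tuple $g=(t,o,\vec a,r,\mu')$, where $t\in\Gamma$ is an ISL specification and $\mu'\in[\![Q_o(\vec a,r)]\!]$. An *oracle* $\kappa$ maps every goal to a memory such that

$$\kappa(g)\in[\![P(\vec a)]\!]\quad\text{and}\quad\kappa(g)\preceq\mu'.$$

This definition does not mention an implementation. We say that $\gamma$ *realises* $\kappa$ if $(\vec v,\kappa(g))\to o:(r,\mu')$ in $\gamma(f)$ for every goal $g$.

A log entry has the form $\langle t,o,\hat a,\hat r,\hat u,\hat w\rangle$. It *holds* under $\kappa$ and $\varepsilon$ if

$$\kappa(t,o,\varepsilon\hat a,\varepsilon\hat r,\mu')\in[\![P^\sharp(\hat a,\hat w)]\!]_\varepsilon\quad\text{for all }\mu'\in[\![Q_o^\sharp(\hat a,\hat r,\hat u)]\!]_\varepsilon .$$

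We write $\kappa,\varepsilon\models L$ if all entries of $L$ hold.

### 5.2 Axiomatic Interface for Consume and Produce

Let $A$ be a clause over resources and witnessed predicates, and let $\hat\theta$ substitute terms for variables of $A$. The operations are

$$\mathsf{consume}(m,A,\hat\theta,\hat\sigma)\leadsto(\hat\theta',\hat\sigma')\mid\mathit{abort},\qquad\mathsf{produce}(A,\hat\theta,\hat\sigma)\leadsto\hat\sigma'.$$

For consume, $\hat\theta'$ extends $\hat\theta$ to all variables of $A$. For produce, $\hat\theta$ already covers them. The next two properties express the part of the interface of [3] that we need, in terms of sets of memories.

**Property 2 (Consume).**

- **(UX)** Every UX outcome has $[\![A\hat\theta']\!]_\varepsilon*[\![\hat\sigma']\!]_\varepsilon\subseteq[\![\hat\sigma]\!]_\varepsilon$ for all $\varepsilon$.
- **(OX)** If the OX operation cannot abort and $\mu\in[\![\hat\sigma]\!]_\varepsilon$, then $\mu\in[\![A\hat\theta']\!]_{\varepsilon'}*[\![\hat\sigma']\!]_{\varepsilon'}$ for some outcome and some $\varepsilon'=_{\hat\sigma}\varepsilon$.

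**Property 3 (Produce).**

- **(UX)** Every outcome has $[\![\hat\sigma']\!]_\varepsilon\subseteq[\![A\hat\theta]\!]_\varepsilon*[\![\hat\sigma]\!]_\varepsilon$ for all $\varepsilon$.
- **(OX)** If $\mu\in[\![A\hat\theta]\!]_\varepsilon*[\![\hat\sigma]\!]_\varepsilon$, then $\mu\in[\![\hat\sigma']\!]_{\varepsilon'}$ for some outcome and some $\varepsilon'=_{\hat\sigma}\varepsilon$.

### 5.3 Full Engine

Where a rule says *choose*, UX mode permits every choice. OX mode follows an arbitrary fixed strategy that makes one choice, and aborts if none is available. The rules use two derived operations.

- $\mathsf{take}(m,p,\hat v,\hat\sigma)$ chooses a clause $A_i$ of $p$ and consumes $A_i^\sharp$, starting from the substitution of $\hat v$ for the first parameters. From an outcome $(\hat\theta,\hat\sigma')$ it returns $(\vec x\hat\theta,W_i\hat\theta,\hat\sigma')$.
- $\mathsf{give}(p,\hat a,\hat w,\hat\sigma)$ branches over all clauses $A_i$ of $p$. Let $\hat\theta$ map $\vec x$ to $\hat a$, and the other variables of $A_i^\sharp$ to fresh variables. The branch conjoins $\hat w=W_i\hat\theta$ to the path condition and produces $A_i^\sharp$ under $\hat\theta$.

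**Predicate Rules.** Let $\hat v=\hat s(\vec E)$, and let $\hat\theta_0$ substitute $\hat v$ for the first parameters of $p$.

$$\frac{\mathsf{take}(m,p,\hat v,\hat\sigma)\leadsto(\hat a,\hat w,\hat\sigma_1)\qquad\mathsf{produce}(p^\sharp(\vec x,w),\{\hat a/\vec x,\hat w/w\},\hat\sigma_1)\leadsto\hat\sigma_2}{\hat\sigma,\ \mathtt{fold}\ p(\vec E)\Downarrow^m_\Gamma\mathit{ok}:\hat\sigma_2,[\,]}$$

$$\frac{\mathsf{consume}(m,p^\sharp(\vec x,w),\hat\theta_0,\hat\sigma)\leadsto(\hat\theta,\hat\sigma_1)\qquad\mathsf{give}(p,\vec x\hat\theta,w\hat\theta,\hat\sigma_1)\leadsto\hat\sigma_2}{\hat\sigma,\ \mathtt{unfold}\ p(\vec E)\Downarrow^m_\Gamma\mathit{ok}:\hat\sigma_2,[\,]}$$

**Function-Call Rule.** Choose $t=(f,P,Q_{ok},Q_{err})\in\Gamma$, marked SL in OX mode and ISL in UX mode. For each $o\in\{\mathit{ok},\mathit{err}\}$:

$$\frac{\mathsf{take}(m,P,\hat v,\hat\sigma)\leadsto(\hat a,\hat w,\hat\sigma_1)\qquad\hat r,\hat u\text{ fresh}\qquad\mathsf{give}(Q_o,(\hat a,\hat r),\hat u,\hat\sigma_1)\leadsto\hat\sigma_2}{\hat\sigma,\ \mathtt y:=f(\vec E)\Downarrow^m_\Gamma o:\hat\sigma_2[\mathtt y_o\mapsto\hat r],\ [\langle t,o,\hat a,\hat r,\hat u,\hat w\rangle]}$$

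The variables $\hat r,\hat u$ enter the scope before give is run. OX mode ignores the log.

**Soundness.** The following theorem assumes no exactness of predicates or resources.

**Theorem 2 (Compositional OX and UX soundness).**

**(OX)** Assume the OX parts of Properties 1–3, and let the SL specifications of $\Gamma$ be valid for $\gamma$. Suppose that the OX execution of $C$ from $\hat\sigma$ cannot abort. Then

$$\varepsilon,\sigma\models\hat\sigma\ \land\ \sigma,C\Downarrow_\gamma o:\sigma'\implies\exists\hat\sigma',L,\varepsilon'=_{\hat\sigma}\varepsilon.\ \ \hat\sigma,C\Downarrow^{\rm OX}_\Gamma o:\hat\sigma',L\ \land\ \varepsilon',\sigma'\models\hat\sigma'.$$

**(UX)** Assume the UX parts of Properties 1–3, and let the ISL specifications of $\Gamma$ be valid for $\gamma$. Then $\gamma$ realises an oracle, and for every oracle $\kappa$ that it realises,

$$\hat\sigma,C\Downarrow^{\rm UX}_\Gamma o:\hat\sigma',L\ \land\ \varepsilon,\sigma'\models\hat\sigma'\ \land\ \kappa,\varepsilon\models L\implies\exists\sigma.\ \varepsilon,\sigma\models\hat\sigma\ \land\ \sigma,C\Downarrow_\gamma o:\sigma'.$$

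The proof is in App. A. Lemma 1(a) justifies folding and unfolding, and the frame properties justify calls.

Folds add nothing to the log. Moreover, an entry holds under every oracle whenever $[\![P(\hat a)]\!]_\varepsilon\subseteq[\![P^\sharp(\hat a,\hat w)]\!]_\varepsilon$. This is automatic if $P$ is a single clause without existentials or predicates. It also holds if $P$ is strictly exact and the right-hand side is nonempty. We treat general logs in §7 and §8.

## 6 Consume and Produce Implementations

### 6.1 Implementations

For the linear model, let $\hat H$ be a finite multiset of *chunks*, in the style of VeriFast [9]. A chunk is a symbolic cell or an instance $p^\sharp(\hat a,\hat w)$, and $\hat H$ denotes the separating conjunction of its chunks. Let $A=\varphi*c_1*\dots*c_n$.

**Produce.** Add $c_1\hat\theta,\dots,c_n\hat\theta$ to $\hat H$ and conjoin $\varphi\hat\theta$ to $\pi$.

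**Consume.** Extend $\hat\theta$ to $\hat\theta'$ using distinct fresh variables $\vec z$. A *match* $\iota$ assigns distinct members of $\hat H$ to $c_1,\dots,c_n$, each of the same kind: a live cell, a freed cell, or an instance of the same predicate. Let $\psi_\iota$ be the conjunction of $\varphi\hat\theta'$ and the equations between the arguments of each $c_j\hat\theta'$ and its assigned chunk.

In both modes, each match gives an outcome that removes the assigned chunks and conjoins $\psi_\iota$ to $\pi$. In OX mode, the operation also aborts unless $\pi\models\exists\vec z.\bigvee_\iota\psi_\iota$.

**Primitive Actions.** For each small axiom $(A,o,R,A')$, regard all variables of the axiom as variables of $A$. Consume $A$ in UX mode from $\{\hat v/\vec x\}$, obtaining $\hat\theta$. Then produce $A'$ and return $o$ and $R\hat\theta$. In OX mode, lookup, mutate and free also abort unless $\pi$ entails that their first argument is either outside $\mathbb N$ or the address of some cell chunk.

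**Theorem 3 (Correctness).** These operations satisfy Properties 1–3.

The proof is in App. B.

### 6.2 Folding without Witnesses

A *plain state* is a linear state containing cells and unwitnessed instances $p(\hat a)$, whose path condition entails that the cell addresses are distinct natural numbers.

A *plain fold* of $p$ picks a clause $A_i$, a substitution $\hat\theta$ for its variables, and a match $\iota$. It conjoins $\psi_\iota$, formed using $\hat\theta$, and replaces the matched chunks by $p(\vec x\hat\theta)$. This is the UX rule of [3] with its example consume operation, except that [3] computes $\hat\theta$ from a matching plan. As folding is a concrete no-op, the fold is UX sound exactly when every model $(\varepsilon,\sigma)$ of its output is a model of its input.

Call $p$ *invertible* if $[\![p(\theta\vec x)]\!]\subseteq[\![A_i]\!]_\theta$ for every clause $A_i$ and every valuation $\theta$ with $[\![\varphi_i*R_i]\!]_\theta\ne\emptyset$.

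**Theorem 4 (Plain folding).** In the linear model, all plain folds of $p$ are UX sound if and only if $p$ is invertible. Strict exactness is neither sufficient nor necessary for this.

*Proof.* Let $p$ be invertible, let $\varepsilon$ satisfy the output path condition, and put $\theta=\varepsilon\circ\hat\theta$. Then $\varphi_i$ holds and the cells of $R_i$ have distinct natural addresses, so $[\![\varphi_i*R_i]\!]_\theta\neq\emptyset$. The removed chunks denote $[\![A_i]\!]_\theta$, which contains the denotation of the added instance. Soundness follows by monotonicity of $*$.

Conversely, let $i$ and $\theta$ violate invertibility. The ground chunks of $\theta(A_i)$, with path condition true, form a plain state. It folds to $p(\theta\vec x)$, which has an additional model.

The list predicate of §2.1 shows that strict exactness is insufficient. It is unnecessary because, given $c(x)\triangleq\exists v.\,x\mapsto v$, the predicate $q(x)\triangleq c(x)$ is invertible but not strictly exact. ∎

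## 7 Modular Completeness

We now use the linear model and the operations of §6.1. Call $\gamma$ *valid* if the ISL specifications of $\Gamma$ are valid for it. An *annotation* of a command inserts finite sequences of ghost commands before its subcommands.

Fix a ghost-free command $C$, a state $\hat\sigma$, an interpretation $\varepsilon$, and a set $X\subseteq\mathrm{sv}(\hat\sigma)$. Variables outside $X$ are read existentially. By Lemma 1(b), an ordinary instance $p(\hat a)$ is then represented by $p^\sharp(\hat a,\hat w)$ with a new variable $\hat w\notin X$. Define two sets of pairs $(o,\sigma')$ with $o\ne\mathit{miss}$.

- $(o,\sigma')\in\mathrm{Reach}(\gamma)$ if there are $\varepsilon'=_X\varepsilon$ and $\sigma$ with $\varepsilon',\sigma\models\hat\sigma$ and $\sigma,C\Downarrow_\gamma o:\sigma'$.
- $(o,\sigma')\in\mathrm{Rep}(\kappa)$ if there are an annotation $C'$ of $C$, a derivation $\hat\sigma,C'\Downarrow_\Gamma^{\rm UX}o:\hat\sigma',L$, and $\varepsilon'=_X\varepsilon$ with $\varepsilon',\sigma'\models\hat\sigma'$ and $\kappa,\varepsilon'\models L$.

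The engine *certifies* a pair if the pair belongs to $\mathrm{Rep}(\kappa)$ for every oracle $\kappa$.

**Theorem 5 (Modular completeness).**

(a) For every valid $\gamma$, some oracle $\kappa$ has $\mathrm{Rep}(\kappa)\subseteq\mathrm{Reach}(\gamma)$.

(b) For every oracle $\kappa$, some valid $\gamma$ has $\mathrm{Rep}(\kappa)=\mathrm{Reach}(\gamma)$.

Hence any property of sets that is preserved by supersets holds of $\mathrm{Reach}(\gamma)$ for all valid $\gamma$ if and only if it holds of $\mathrm{Rep}(\kappa)$ for all oracles $\kappa$.

The proof is in App. C.

Applied to the property "contains $(o,\sigma')$", the theorem says that the certified pairs are exactly those reachable under every valid implementation. No engine that is UX sound for all valid implementations can report more. Applied to "contains some error", it also covers bugs whose final state depends on the implementation.

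**Remark.** Implementations here range over local actions, and we do not claim (b) for actions definable by programs. Programs obey further laws. For instance, a program that changes a cell must access it, so it can fault when that cell is freed. A local action need not do so.

## 8 Analysis Applications

### 8.1 Results without Logs

To export a result as an ISL triple, we need a symbolic state that does not refer to oracles. Assume that resources are exact. Let $\hat\sigma,C\Downarrow^{\rm UX}_\Gamma o:\hat\sigma',L$ with $\hat\sigma'=(\hat s',\hat H',\pi')$, and let $X\subseteq\mathrm{sv}(\hat\sigma)$.

Write the entries of $L$ in execution order as $\langle t_j,o_j,\hat a_j,\hat r_j,\hat u_j,\hat w_j\rangle$, for $1\le j\le n$. Let $P_j$ and $Q_j$ be the corresponding pre- and postconditions. Define the following sets and relations on values.

- $\mathsf{post}_j$ consists of the lists $k=[\vec a,r,u]$ for which $[\![Q_j^\sharp(\vec a,r,u)]\!]$ is a singleton $\{\mu'\}$.
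- For such a $k$, the set $\mathsf{pre}_j(k)$ consists of the $w$ for which $[\![P_j^\sharp(\vec a,w)]\!]=\{\mu\}$ with $\mu\preceq\mu'$.
- $\mathsf{same}_j(k,w,w')$ means $[\![P_j^\sharp(\vec a,w)]\!]=[\![P_j^\sharp(\vec a,w')]\!]$.

These depend only on the memory model and the predicate definitions. Let $\vec z$ list the variables of $\mathrm{sv}(\hat\sigma')\setminus X$ that occur in neither $\hat s'$ nor $\hat H'$. The *guard* is the following first-order formula over these relations:

$$
\begin{aligned}
\Phi\triangleq{}&\exists k_n\in\mathsf{post}_n\ \forall w_n\in\mathsf{pre}_n(k_n)\ \cdots\ \exists k_1\in\mathsf{post}_1\ \forall w_1\in\mathsf{pre}_1(k_1)\\
&\exists\vec z.\ \pi'\land\bigwedge_j\big(k_j=[\hat a_j,\hat r_j,\hat u_j]\land\mathsf{same}_j(k_j,\hat w_j,w_j)\big).
\end{aligned}
$$

**Theorem 6 (Log-free UX soundness).** Assume exact resources and the UX parts of Properties 1–3, and let the ISL specifications of $\Gamma$ be valid for $\gamma$. Then

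$$\varepsilon,\sigma'\models(\hat s',\hat H',\Phi)\implies\exists\varepsilon'=_X\varepsilon,\ \sigma.\ \ \varepsilon',\sigma\models\hat\sigma\ \land\ \sigma,C\Downarrow_\gamma o:\sigma'.$$

The proof is in App. D. With the variables outside $X$ read existentially, this is the UX conclusion of [3], with no restriction on which predicates are folded. For the client of §2.2, the guard reduces to the obligation given there.

### 8.2 The Limit of Log Elimination

**Theorem 7 (Hardness).** In the linear model, there are a fixed command and a fixed initial state for which the following problem is $\Pi^1_1$-hard. Given one ISL specification with non-recursive pre- and postconditions, decide whether an error is reachable under every valid implementation.

Consequently, no algorithm can enumerate, from the specification, sentences of first-order arithmetic such that one of them is true exactly when the answer is yes.

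The proof is in App. D. Thus the quantification over oracles in Thm. 5 cannot in general be replaced by effectively generated arithmetical guards.

## 9 Related Work

**Compositional Symbolic Execution.** The two-mode architecture and the axiomatic treatment of consume and produce come from Lööw et al. [3], and parametricity on the memory model comes from [4]. The OX half of Thm. 2 adapts their argument to witnessed predicates. The later theories [4, 5, 6] are mechanised and cover features that we omit, including realistic memory models, lemmas, and SMT encodings. Our counterexample concerns only UX folding in [3], and does not affect the OX folding result of [6].

**Predicates and Hidden Information.** Smans et al. [7] and the Viper symbolic executor [8] attach snapshots to predicate instances to retain the heap values they cover. Our witnesses develop this idea. They record the whole derivation and have a denotation under which folding is an equality of sets. Exact separation logic [10] shows, at the level of a program logic, that UX specifications can use predicates that hide information.

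**Unknown Functions in UX Reasoning.** Godefroid's higher-order test generation [11] quantifies universally over uninterpreted functions before quantifying existentially over inputs. Certification has the same quantifier pattern. Our oracles are Skolem functions for ISL validity: they run backwards, act on partial memories, and must respect frames.

**Completeness.** Measuring completeness against all local actions that meet a specification follows the OX work of Yang and O'Hearn [12] and Calcagno et al. [13]. Lee and Nakazawa [14] prove relative completeness of ISL for programs whose code is given. Thm. 5 concerns what follows when only the specifications of the callees are known.

## 10 Conclusions

Witnesses make folding sound in both modes for every implication-free inductive predicate. The remaining uncertainty in UX reasoning lies at function calls, where the specification does not identify the initial state. Oracles describe this uncertainty exactly for linear memory and local actions.

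The results are not mechanised or implemented, and we have not treated bi-abduction. Completeness may require infinitely many annotations. Finding useful annotations efficiently and discharging guards with SMT solvers are left to future work.

## A Compositional Symbolic Execution: Soundness

**Lemma A.1 (Take and give).** Write $S_\varepsilon=[\![p^\sharp(\hat a,\hat w)]\!]_\varepsilon$. The UX parts of Properties 2–3 imply (1) and (2), and the OX parts imply (3) and (4).

1. If $\mathsf{take}(\mathrm{UX},p,\hat v,\hat\sigma)\leadsto(\hat a,\hat w,\hat\sigma')$, then $S_\varepsilon*[\![\hat\sigma']\!]_\varepsilon\subseteq[\![\hat\sigma]\!]_\varepsilon$.
2. If $\mathsf{give}(p,\hat a,\hat w,\hat\sigma)\leadsto\hat\sigma'$, then $[\![\hat\sigma']\!]_\varepsilon\subseteq S_\varepsilon*[\![\hat\sigma]\!]_\varepsilon$.
3. If $\mathsf{take}(\mathrm{OX},p,\hat v,\hat\sigma)$ cannot abort and $\mu\in[\![\hat\sigma]\!]_\varepsilon$, then $\mu\in S_{\varepsilon'}*[\![\hat\sigma']\!]_{\varepsilon'}$ for some outcome $(\hat a,\hat w,\hat\sigma')$ and some $\varepsilon'=_{\hat\sigma}\varepsilon$.
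4. If $\mu\in S_\varepsilon*[\![\hat\sigma]\!]_\varepsilon$, then $\mu\in[\![\hat\sigma']\!]_{\varepsilon'}$ for some outcome $\hat\sigma'$ of $\mathsf{give}(p,\hat a,\hat w,\hat\sigma)$ and some $\varepsilon'=_{\hat\sigma}\varepsilon$.

*Proof.* For take, Lemma 1(a) gives $S_\varepsilon=[\![A_i^\sharp\hat\theta]\!]_\varepsilon$ for every $\varepsilon$. So (1) and (3) are instances of Property 2.

For (2), Property 3 gives

$$[\![\hat\sigma']\!]_\varepsilon\subseteq[\![A_i^\sharp\hat\theta]\!]_\varepsilon*[\![(\hat s,\hat H,\pi\land\hat w=W_i\hat\theta)]\!]_\varepsilon .$$

If the added equation is false, the right-hand side is empty. Otherwise it equals $S_\varepsilon*[\![\hat\sigma]\!]_\varepsilon$, by Lemma 1(a).

For (4), $S_\varepsilon$ is nonempty, so $\varepsilon\hat a=\theta\vec x$ and $\varepsilon\hat w=\theta W_i$ for some $i$ and $\theta$. Take branch $i$ and interpret its fresh variables according to $\theta$. The added equation holds and $A_i^\sharp\hat\theta$ denotes $S_\varepsilon$. Now apply Property 3. ∎

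**Proof of Theorem 2, UX part.** For each goal $g=(t,o,\vec a,r,\mu')$, validity supplies a memory in $[\![P(\vec a)]\!]$ with the required transition. Let $\kappa(g)$ be one such memory. UX frame gives $\kappa(g)\preceq\mu'$, so $\kappa$ is an oracle realised by $\gamma$.

Now fix any realised oracle $\kappa$ and any $\varepsilon$. We argue by induction on the symbolic derivation. Write $\sigma'=(s',\mu')$ and $s=\varepsilon(\hat s)$.

*Core rules.* The case of `skip` is immediate, and primitive actions follow from Property 1. For a conditional, the induction hypothesis gives an initial model satisfying the branch condition, so the concrete execution takes that branch. For a sequence whose two parts both run, both logs hold. Apply the induction hypothesis to the second part, and then to the first part with the model obtained. If the first part ends in *err*, one application suffices.

*Fold.* By Property 3 and Lemma A.1(1),

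$$[\![\hat\sigma_2]\!]_\varepsilon\subseteq[\![p^\sharp(\hat a,\hat w)]\!]_\varepsilon*[\![\hat\sigma_1]\!]_\varepsilon\subseteq[\![\hat\sigma]\!]_\varepsilon .$$

The store is unchanged, so take $\sigma=\sigma'$.

*Unfold.* The same inclusions, with $\hat a=\vec x\hat\theta$ and $\hat w=w\hat\theta$, follow from Lemma A.1(2) and Property 2.

*Call.* Put $\vec a=\varepsilon\hat a$, $r=\varepsilon\hat r$ and $\vec v=s(\vec E)$. Since consume extends its substitution, $\vec a$ begins with $\vec v$. By Lemma A.1(2), $\mu'=\mu_Q\cdot\mu_f$ with

$$\mu_Q\in[\![Q_o^\sharp(\hat a,\hat r,\hat u)]\!]_\varepsilon,\qquad\mu_f\in[\![\hat\sigma_1]\!]_\varepsilon .$$

By Lemma 1(b), $g=(t,o,\vec a,r,\mu_Q)$ is a goal. Let $\mu_P=\kappa(g)$. The log entry gives $\mu_P\in[\![P^\sharp(\hat a,\hat w)]\!]_\varepsilon$.

Since $\gamma$ realises $\kappa$, we have $(\vec v,\mu_P)\to o:(r,\mu_Q)$. By UX frame, $\mu=\mu_P\cdot\mu_f$ is defined and $(\vec v,\mu)\to o:(r,\mu')$. By Lemma A.1(1), $\mu\in[\![\hat\sigma]\!]_\varepsilon$. Finally, $s'=s[\mathtt y_o\mapsto r]$, so $\sigma=(s,\mu)$ is as required. ∎

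**Proof of Theorem 2, OX part.** We argue by induction on $C$, with $\sigma=(s,\mu)$. Scopes only grow, so successive changes to the interpretation preserve the values of earlier terms.

*Core rules.* The case of `skip` is immediate, and primitive actions follow from Property 1. For a conditional, follow the concrete branch. For $C_1;C_2$, apply the induction hypothesis to $C_1$. If the outcome is *ok*, apply it to $C_2$ from the resulting symbolic state. None of these executions can abort, because aborts propagate.

*Fold and unfold.* For fold, apply Lemma A.1(3) and then Property 3. For unfold, apply Property 2 and then Lemma A.1(4). In both cases $\sigma$ is a model of some result.

*Call.* Let the concrete transition be $(\vec v,\mu)\to o:(r,\mu')$. Lemmas A.1(3) and 1(b) give an outcome $(\hat a,\hat w,\hat\sigma_1)$, an interpretation $\varepsilon_1=_{\hat\sigma}\varepsilon$, and a decomposition $\mu=\mu_P\cdot\mu_f$ with

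$$\mu_P\in[\![P(\vec a)]\!],\qquad\mu_f\in[\![\hat\sigma_1]\!]_{\varepsilon_1},\qquad\vec a=\varepsilon_1\hat a .$$

By SL validity, $(\vec v,\mu_P)$ has no *miss* transition. OX frame therefore gives $\mu'=\mu_Q\cdot\mu_f$ with $(\vec v,\mu_P)\to o:(r,\mu_Q)$. By validity again, $o\neq\mathit{miss}$ and $\mu_Q\in[\![Q_o(\vec a,r)]\!]$.

Lemma 1(b) supplies $u$ with $\mu_Q\in[\![Q_o^\sharp(\vec a,r,u)]\!]$. Interpret $\hat r,\hat u$ as $r,u$ and apply Lemma A.1(4). After the assignment to $\mathtt y_o$, the resulting state has $\sigma'$ as a model. ∎

## B Consume and Produce Implementations: Correctness

Write $\varepsilon(\hat H)$ for the multiset of ground chunks obtained by evaluating all arguments. By Lemma 1(c), a ground multiset denotes at most one heap.

**Lemma B.1 (Lifting).** Let $\varepsilon\models\pi$. Let $\theta$ be a valuation of the variables of $A=\varphi*c_1*\dots*c_n$ that satisfies $\varphi$ and extends $\varepsilon\circ\hat\theta$. Suppose that

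$$\varepsilon(\hat H)=\{\theta c_1,\dots,\theta c_n\}\uplus G .$$

Then $\mathsf{consume}(m,A,\hat\theta,\hat\sigma)$ has an outcome $(\hat\theta',(\hat s,\hat H',\pi'))$ such that some $\varepsilon'=_{\hat\sigma}\varepsilon$ satisfies $\varepsilon'\circ\hat\theta'=\theta$, $\varepsilon'\models\pi'$ and $\varepsilon'(\hat H')=G$.

*Proof.* The displayed equation gives a match $\iota$. Interpreting the fresh variables according to $\theta$ makes $\psi_\iota$ true. ∎

**Proof of Theorem 3.**

*Property 3.* By construction, $[\![\hat\sigma']\!]_\varepsilon=[\![A\hat\theta]\!]_\varepsilon*[\![\hat\sigma]\!]_\varepsilon$.

*Property 2.* For the outcome of a match $\iota$, the set $[\![A\hat\theta']\!]_\varepsilon*[\![\hat\sigma']\!]_\varepsilon$ equals $[\![\hat\sigma]\!]_\varepsilon$ if $\varepsilon\models\psi_\iota$, and is empty otherwise. This gives the UX part. If the OX operation cannot abort, every $\varepsilon\models\pi$ can be changed on the fresh variables to satisfy some $\psi_\iota$. This gives the OX part.

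*Property 1, UX.* Put $\theta=\varepsilon\circ\hat\theta$, and let $\hat\sigma_1$ be the state after consumption. A heap of the final state has the form $h'\uplus h_f$, with $h'\in[\![A']\!]_\theta$ and $h_f\in[\![\hat\sigma_1]\!]_\varepsilon$.

If $A$ is pure, it holds because it was added to the path condition. Otherwise, $A$ and $A'$ are cells at the same address. In either case, some $h\in[\![A]\!]_\theta$ is disjoint from $h_f$. Property 2 gives $h\uplus h_f\in[\![\hat\sigma]\!]_\varepsilon$, and the axiom gives the transition.

*Property 1, OX.* We first prove the following claim.

> (†) Let $\mu\in[\![\hat\sigma]\!]_\varepsilon$, and consider a transition from $(\varepsilon\hat v,\mu)$ given by an axiom, a valuation $\theta$, and a frame $h_f$. If the cell of $\theta(A)$, when there is one, belongs to $\varepsilon(\hat H)$, then the conclusion of Property 1 (OX) holds for this transition, in either mode.

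Lemma B.1 gives an outcome of consume whose substitution is interpreted as $\theta$. Its remaining chunks denote $\{h_f\}$, since disjoint union is cancellative. Producing $A'$ then gives the final heap, and $R\hat\theta$ evaluates to the result. This proves (†).

Now suppose that act cannot abort. If the action is lookup, mutate or free and its address is a natural number, then $\varepsilon(\hat H)$ contains a cell at that address. This is the unique cell of $\mu$ at that address. Hence there is no *miss* transition, and the hypothesis of (†) holds. In all other cases there is no *miss* transition and the applicable axioms have pure $A$, so (†) applies directly. ∎

## C Modular Completeness: Proofs

Let $\mathrm{cells}(h)$ be the multiset of cells of a heap $h$.

**Lemma C.1 (Reshaping).** Let $h\in[\![\hat\sigma]\!]_\varepsilon$, and let $G$ be a ground multiset denoting $\{h\}$. Then some sequence of ghost commands takes $\hat\sigma$, in UX mode, to a state $(\hat s,\hat H',\pi')$ for which some $\varepsilon'=_{\hat\sigma}\varepsilon$ has $\varepsilon'\models\pi'$ and $\varepsilon'(\hat H')=G$.

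*Proof.* Let a *step* on ground multisets replace a chunk $p^\sharp(\theta\vec x,\theta W_i)$, where $\theta\models\varphi_i$, by the chunks of $\theta(A_i^\sharp)$. Steps preserve denotations by Lemma 1(a), and they decrease the total size of the witnesses.

In a multiset denoting $\{h\}$, every predicate chunk has a nonempty denotation and so admits a step. Thus both $\varepsilon(\hat H)$ and $G$ reduce to $\mathrm{cells}(h)$. It suffices to simulate steps and their reverses symbolically.

A step is simulated by $\mathtt{unfold}\ p()$. Remove the chunk using Lemma B.1, take branch $i$ of give, and interpret its fresh variables according to $\theta$. Both the witness equation and $\varphi_i$ then hold.

A reverse step is simulated by $\mathtt{fold}\ p()$. Choose clause $i$ and apply Lemma B.1 to $A_i^\sharp$ and $\theta$. The chunk produced evaluates to $p^\sharp(\theta\vec x,\theta W_i)$. ∎

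**Proof of Theorem 5.** Annotations do not change the concrete semantics, so (a) follows from Thms. 2 and 3.

For (b), define $\gamma_\kappa(f)$ to contain a *miss* transition from every input, together with the transitions

$$(\vec v,\kappa(g)\uplus h_f)\to o:(r,h_Q\uplus h_f)$$

for every goal $g=(t,o,\vec a,r,h_Q)$ of a specification of $f$ and every $h_f$ disjoint from $h_Q$. The left-hand union is defined because $\kappa(g)\preceq h_Q$.

The *miss* transitions ensure OX frame, and enlarging $h_f$ gives UX frame. Taking $h_f$ empty shows that $\gamma_\kappa$ is valid and realises $\kappa$. By Thm. 2, $\mathrm{Rep}(\kappa)\subseteq\mathrm{Reach}(\gamma_\kappa)$.

Since $X\subseteq\mathrm{sv}(\hat\sigma)$, the reverse inclusion follows from the next claim. We prove it for all $\hat\sigma$ and $\varepsilon$, by induction on $C$.

> If $\varepsilon,\sigma\models\hat\sigma$ and $\sigma,C\Downarrow_{\gamma_\kappa}o:\sigma'$ with $o\ne\mathit{miss}$, then there are an annotation $C'$, a derivation $\hat\sigma,C'\Downarrow^{\rm UX}_\Gamma o:\hat\sigma',L$, and $\varepsilon'=_{\hat\sigma}\varepsilon$ with $\varepsilon',\sigma'\models\hat\sigma'$ and $\kappa,\varepsilon'\models L$.

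*Control flow.* The case of `skip` is immediate. For a conditional, annotate the branch taken. For a sequence, apply the induction hypothesis to each part that runs. The first log mentions only variables in the intermediate scope, so it remains true under the final interpretation.

*Primitive action.* Use Lemma C.1 to reshape the state into the cells of the concrete heap. Then apply (†) from App. B.

*Call.* The transition comes from a goal $g=(t,o,\vec a,r,h_Q)$ and a frame $h_f$. By Lemma 1(b,c), there are $w$ and $u$ with

$$[\![P^\sharp(\vec a,w)]\!]=\{\kappa(g)\},\qquad[\![Q_o^\sharp(\vec a,r,u)]\!]=\{h_Q\}.$$

Thus $\vec a=\theta\vec x$ and $w=\theta W_i$ for a clause $A_i$ of $P$ with $[\![A_i^\sharp]\!]_\theta=\{\kappa(g)\}$. Use Lemma C.1 to reshape the state into the chunks of $\theta(A_i^\sharp)$ together with $\mathrm{cells}(h_f)$.

In the call rule, choose $t$ and clause $i$. Lemma B.1 applies because $\vec a$ begins with the actual arguments. It gives an outcome of take in which $\hat a,\hat w$ evaluate to $\vec a,w$ and the remaining resource denotes $\{h_f\}$.

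Interpret $\hat r,\hat u$ as $r,u$. Since give does not depend on the mode, Lemma A.1(4) yields a final state with heap $h_Q\uplus h_f$. The assignment to $\mathtt y_o$ gives the required store. The log entry holds by the two displayed equations.

This proves (b). For the final statement, a property holding of every $\mathrm{Rep}(\kappa)$ transfers to every valid $\gamma$ by (a) and closure under supersets. The converse follows from (b). ∎

## D Applications: Proofs

**Proof of Theorem 6.** Let $\gamma$ realise $\kappa$. We instantiate the quantifiers of $\Phi$ from the outside in.

For $j=n,\dots,1$, let $k_j=[\vec a_j,r_j,u_j]$ be a value supplied by the existential quantifier, and let $\mu'_j$ be its memory. By Lemma 1(b), $g_j=(t_j,o_j,\vec a_j,r_j,\mu'_j)$ is a goal. By Lemma 1(b,c), some $w_j$ has $[\![P_j^\sharp(\vec a_j,w_j)]\!]=\{\kappa(g_j)\}$. Since $\kappa(g_j)\preceq\mu_j'$, we have $w_j\in\mathsf{pre}_j(k_j)$. Instantiate the universal quantifier with $w_j$.

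Finally, obtain values for $\vec z$, and update $\varepsilon$ with them to get $\varepsilon'=_X\varepsilon$. The variables $\vec z$ do not occur in $\hat s'$ or $\hat H'$, and $\varepsilon'\models\pi'$. Hence $\varepsilon',\sigma'\models\hat\sigma'$.

Under $\varepsilon'$, the witnessed postcondition of entry $j$ denotes $\{\mu'_j\}$. By $\mathsf{same}_j$, its witnessed precondition denotes $\{\kappa(g_j)\}$. So $\kappa,\varepsilon'\models L$, and Thm. 2 applies. ∎

**Proof of Theorem 7.** We use three classical facts.

1. For every $\Pi^1_1$ set $S\subseteq\mathbb N$, there is a uniformly computable family of trees $T_m\subseteq\mathbb N^{<\omega}$ such that $m\in S$ exactly when $T_m$ has no infinite path [15, Ch. 16].
2. Sets that are recursively enumerable relative to true arithmetic are hyperarithmetical, and hence not $\Pi^1_1$-hard [15, Ch. 16].
3. Every recursively enumerable relation on $\mathbb N$ is Diophantine [16].

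Let $T=T_m$. We may assume that $T$ has nodes of every length. To arrange this, place $T$ below one child of a new root and attach finite branches of every length to the other children.

Code the empty sequence by 0. Code the extension by $a$ of a sequence with code $c$ by $\langle c,a\rangle=(c+a)^2+c+1$. This pairing is injective. By fact 3, applied to triples $(m,n,c)$, we can compute from $m$ a polynomial equation $D(n,c,\vec y)$ that is solvable in $\vec y$ exactly when $c$ codes a node of $T$ of length $n$.

Give $f(n)$ the ISL specification

$$
\begin{aligned}
P(n)&\triangleq\exists c,\vec y.\ (n,c,\vec y\in\mathbb N\land D(n,c,\vec y))*0\mapsto c,\\
Q_{ok}(n,r)&\triangleq(n\in\mathbb N\land r=\mathsf{null})*0\mapsto0,
\end{aligned}
$$

with no clauses for $Q_{err}$. There is one goal for each $n\in\mathbb N$. An oracle is therefore precisely a choice, for each $n$, of a node $\kappa_n\in T$ of length $n$.

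Run the following client from the heap $\{0\mapsto0\}$, where `[0] := E` abbreviates a mutate action:

```
n := nondet(); c := nondet(); d := nondet(); a := nondet();
[0] := c;      y := f(n);
[0] := <d,a>;  y := f(n+1);
if (c = d) skip else y := error(0)
```

Under the implementation $\gamma_\kappa$ of App. C, both calls can succeed exactly when $c$ codes $\kappa_n$ and $\langle d,a\rangle$ codes $\kappa_{n+1}$. The last line is the only source of an *err* outcome. So an error is reachable exactly when some $\kappa_n$ is not the parent of $\kappa_{n+1}$.

If $T$ has an infinite path, its nodes form an oracle $\kappa$, and the valid implementation $\gamma_\kappa$ reaches no error. If $T$ has no infinite path, every $\gamma_\kappa$ reaches an error. Every valid $\gamma$ realises some $\kappa$, and by UX frame it contains all non-*miss* transitions of $\gamma_\kappa$. It therefore reaches an error too.

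By fact 1, the problem is $\Pi^1_1$-hard. An algorithm of the kind described in the theorem would make the problem recursively enumerable relative to true arithmetic, contradicting fact 2. ∎
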